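# Reachable manifolds and second order optimality conditions for semilinear heat equations controlled outside finitely many balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear heat equation in dimension $d\le3$ whose whole final state is prescribed. The controls are square integrable, are subject to no pointwise constraint, and act outside finitely many disjoint balls. For $d=1$ this allows any finite union of intervals as control region. The nonlinearity has four bounded derivatives in the state and is only measurable in time and space. We prove that the reachable set is a $C^2$ Hilbert manifold onto which the end-point map is a submersion, although in general no linear target space has this property. For costs quadratic in the control, we deduce second order necessary and sufficient conditions without gap, and a Morse index theorem. If the uncontrolled set is a centrally symmetric convex body other than a ball, the manifold theorem fails for some smooth nonlinearity.

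**Mathematics Subject Classification.** 49K20, 93B03, 35K58.

*Keywords and phrases:* Optimal control, prescribed final state, reachable set, second order condition, conjugate time, Carleman estimate.

## 1. Introduction

Let $d\in\{1,2,3\}$, let $D\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let $\omega\subset D$ be nonempty and open. For $T>0$ put
$$Q\triangleq(0,T)\times D,\qquad \mathcal U\triangleq L^2((0,T)\times\omega).$$
Elements of $\mathcal U$ are extended by zero to $Q$. Given $x_0\in H^1_0(D)$, we consider the system
$$\begin{cases}x_t=\Delta x+f(t,\xi,x)+u&\text{in }Q,\\ x=0&\text{on }(0,T)\times\partial D,\\ x(0)=x_0,\quad u\in\mathcal U,\end{cases}\tag{1.1}$$
and the cost
$$J(u)=\iint_Q g(t,\xi,x)\,\mathrm d\xi\,\mathrm dt+\frac12|u|_{\mathcal U}^2.\tag{1.2}$$
Primes on $f,g$ denote derivatives in $x$, and we usually omit the arguments $(t,\xi)$. Our assumptions are the following.

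**(H1)** *The functions $f,g:Q\times\mathbb R\to\mathbb R$ are measurable in $(t,\xi)$, and of class $C^4$ and $C^3$, respectively, in $x$. The derivatives $f',\dots,f^{(4)},g'',g'''$ are bounded by a constant $M$. Moreover $f(\cdot,0)\in L^2(Q)$, $g(\cdot,0)\in L^1(Q)$ and $g'(\cdot,0)\in L^\infty(Q)$.*

**(H2)** *We have $\omega=D\setminus\bigcup_j\overline{B_j}$ for finitely many open balls $B_j$ with pairwise disjoint closures. Each $B_j$ is compactly contained in $D$ or, if $d=1$, is centered at an end point of $D$.*

For $d=1$, every finite union of open intervals satisfies (H2) after the addition of finitely many points.

By (H1), each $u\in\mathcal U$ determines a unique solution $x_u$ of (1.1) in
$$W\triangleq L^2(0,T;H^2(D)\cap H^1_0(D))\cap H^1(0,T;L^2(D)).$$
Define the end-point map and the reachable set by
$$\Phi(u)\triangleq x_u(T),\qquad \mathcal R\triangleq\Phi(\mathcal U)\subset L^2(D).$$
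We fix $x_1\in\mathcal R$ and call $u$ *admissible* if
$$\Phi(u)=x_1.\tag{1.3}$$

**Definition 1.1.** An admissible control $\bar u$ is a *local minimizer* if $J(u)\ge J(\bar u)$ for all admissible $u$ in some neighborhood of $\bar u$ in $\mathcal U$.

Frankowska and Lü [6] obtained second order necessary conditions for evolution equations with a Hilbert space valued final equality constraint and an arbitrary closed bounded control set. Their main tool is an inverse mapping theorem, valid under a surjectivity condition on the linearized system ([6], condition (2.17)). Their examples have finitely many scalar equalities, and sufficient conditions are left for future work. For the constraint (1.3), compactness of the heat semigroup rules out that surjectivity condition. It also rules out the finite codimensionality condition of the first order theory [13, 14]. For second order theory under regular constraints we refer to the survey [1].

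Three obstacles arise for (1.3).

- The range of $\Phi'(\bar u)$ is not closed. Renorming it does not help, since $\Phi''(\bar u)$ need not take values in it (Section 5.1). So it is not clear that a direction in $\ker\Phi'(\bar u)$ is tangent to the admissible set.
- The adjoint state has no final value and may grow like $e^{c/(T-t)}$. Even the convergence of the integral defining the second variation has to be proved.
- The weighted spaces used for local exact controllability [7] contain only perturbations $u-\bar u$ that are exponentially small near $T$. A sufficient condition has to compare $\bar u$ with all nearby admissible controls.

We show that under (H1) and (H2) the constraint (1.3) is nevertheless regular at every control, provided that $\mathcal R$ itself is taken as the target. The set $\mathcal R$ is a Hilbert manifold and $\Phi$ is a submersion onto it. This leads to a second order theory of the same form as the one for Riemannian geodesics.

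The proof rests on an exact balance of two rates. In a ball $B(c,R)$ where no control acts, an adjoint state grows at most like
$$\exp\frac{R^2-|\xi-c|^2}{4(T-t)},$$
and the difference of two trajectories with the same final state decays at least like the reciprocal of this function. We prove both bounds for arbitrary bounded potentials, with polynomial factors that make the product integrable.

Reachable sets of heat equations have mostly been described through holomorphic extension. For the linear equation, see [15, 2, 8] in one dimension and [17] for a ball. The closest nonlinear results we know are due to Laurent and Rosier [12], Ervedoza, Le Balc'h and Tucsnak [3], and Ervedoza and Tendani-Soler [4]. They show that small holomorphic states can be reached when the nonlinearity is analytic. We describe the structure of the entire reachable set, with no smallness or analyticity, but we do not identify its elements.

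Several ingredients come from earlier work. The weight above is the limiting Carleman weight used by Dardé and Ervedoza [2] for the one-dimensional adjoint equation without potential. Using a limiting weight with both signs, and convexifying it, is familiar from inverse problems [10]. Gaussian weights for solutions vanishing at the final time appear in [5]. Our charts follow Godement's construction of quotient manifolds (see [16]), and the eigenvalue count in the index theorem is classical (see [18]).

Section 2 states the results. Section 3 contains the estimates and an inverse mapping theorem, and Section 4 the proofs of the positive results. Section 5 gives two examples that show their limits.

## 2. Statement of the main results

The map $\Phi:\mathcal U\to L^2(D)$ is of class $C^2$, and $\Phi'(u)v=y_v(T)$, where $y_v\in W$ solves
$$y_t=\Delta y+f'(x_u)y+v,\qquad y(0)=0.\tag{2.1}$$
The space of *critical directions* at $u$ is $\mathcal C(u)\triangleq\ker\Phi'(u)$.

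**Theorem 2.1.** *Assume (H1) and (H2). Then $\mathcal R$ has a unique structure of $C^2$ Hilbert manifold for which $\Phi:\mathcal U\to\mathcal R$ is a $C^2$ submersion. The inclusion $\iota:\mathcal R\to L^2(D)$ is of class $C^2$, and its differential maps $T_{\Phi(u)}\mathcal R$ bijectively onto $\operatorname{Ran}\Phi'(u)$. In particular:*

*(i) for every $x_1\in\mathcal R$, the admissible controls form a closed $C^2$ submanifold of $\mathcal U$, with tangent space $\mathcal C(u)$ at $u$;*

*(ii) the reachable space of the linearized system (2.1) depends only on the final state $\Phi(u)$.*

Let $\bar u$ be admissible and $\bar x=x_{\bar u}$. We call $\bar u$ an *extremal* if there is a weak solution $p\in C([0,T);L^2(D))$ of
$$\begin{cases}-p_t=\Delta p+f'(\bar x)p+g'(\bar x)&\text{in }Q,\\ p=0&\text{on }(0,T)\times\partial D,\end{cases}\qquad\text{with }\ \bar u=-p\ \text{ in }(0,T)\times\omega.\tag{2.2}$$
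No final value is imposed on $p$. The second variation at an extremal is
$$\Omega(v)\triangleq|v|_{\mathcal U}^2+\iint_Q\big(g''(\bar x)+pf''(\bar x)\big)y_v^2,\qquad v\in\mathcal C(\bar u).\tag{2.3}$$

**Theorem 2.2.** *Assume (H1) and (H2).*

*(i) For every extremal, $p$ is unique and the integral in (2.3) converges absolutely.*

*(ii) Every local minimizer $\bar u$ is an extremal and satisfies $\Omega\ge0$ on $\mathcal C(\bar u)$.*

*(iii) For an extremal $\bar u$, the following are equivalent:*

- *(a) $\Omega(v)>0$ for all $v\in\mathcal C(\bar u)\setminus\{0\}$;*
- *(b) for some $\gamma>0$, all admissible $u$ near $\bar u$ in $\mathcal U$ satisfy $J(u)\ge J(\bar u)+\gamma|u-\bar u|_{\mathcal U}^2$;*
- *(c) for some $\gamma>0$, the same inequality holds for all admissible $u$ with $x_u$ near $\bar x$ in $L^2(Q)$.*

The sign of $\Omega$ is decided by a Jacobi test. For $0\le s\le T$ let
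$$\mathcal C_s\triangleq\{v\in\mathcal U\mid v=0\text{ for }t>s,\ y_v(s)=0\}\subset\mathcal C(\bar u).$$
Let $\nu(s)$ be the dimension of the kernel of the symmetric bilinear form associated with $\Omega|_{\mathcal C_s}$. We call $s$ a *conjugate time* if $\nu(s)>0$.

**Theorem 2.3.** *Assume (H1) and (H2), and let $\bar u$ be an extremal. For $0<s<T$, the number $\nu(s)$ is the dimension of the space of solutions of*
$$\begin{cases}y_t=\Delta y+f'(\bar x)y-\mathbf 1_\omega q,\qquad y(0)=y(s)=0,\\ -q_t=\Delta q+f'(\bar x)q+\big(g''(\bar x)+pf''(\bar x)\big)y,\end{cases}\tag{2.4}$$
*with Dirichlet conditions, $q\in C([0,s);L^2(D))$ and $\mathbf 1_\omega q\in L^2((0,s)\times D)$. The Morse index of $\Omega$ on $\mathcal C(\bar u)$ is finite and equals*
$$\sum_{0<s<T}\nu(s).$$
*Hence $\bar u$ is not a local minimizer if $(0,T)$ contains a conjugate time. Properties (a)–(c) hold if and only if $(0,T]$ contains none.*

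**Corollary 2.4.** *Assume (H1) and (H2).*

*(i) Let $\bar u$ be an extremal satisfying (a). Then every target near $x_1$ in the manifold $\mathcal R$ is reached by exactly one extremal near $\bar u$. This extremal is a strict local minimizer. It is a $C^1$ function of the target, and its cost is a $C^2$ function of the target.*

*(ii) Let $g=0$. There is $\delta>0$, independent of $x_0$ and $x_1$, such that every extremal with $|\bar u|_{\mathcal U}<\delta$ is the unique global minimizer.*

The last result shows that the balls in (H2) cannot be replaced even by ellipsoids.

**Theorem 2.5.** *Let $d\in\{2,3\}$, $x_0=0$ and $\omega=D\setminus K$, where $K\subset D$ is a centrally symmetric compact convex set with nonempty interior that is not a ball. Then there is $b\in C^\infty(\overline Q)$ with the following property. For $f=b(t,\xi)(1-\cos x)$, the set $\mathcal R$ has no structure of $C^2$ Banach manifold for which $\Phi$ is a $C^2$ submersion and $\iota$ is $C^2$ with injective differential.*

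**Remark 2.6.** Controls close in $L^1(0,T;L^2(\omega))$ have states close in $L^2(Q)$. So Theorems 2.2 and 2.3 also apply when local minimizers are defined by the $L^1$ distance, as in [6]. Unlike [6], we treat neither pointwise control constraints nor general semigroups.

## 3. Preliminaries

Throughout Sections 3 and 4 we assume (H1) and (H2).

### 3.1. Notation and classical facts

A *potential* is a function $a\in L^\infty(Q)$ with $|a|\le M$. Put
$$L_a\triangleq\partial_t-\Delta-a,\qquad L_a^*\triangleq-\partial_t-\Delta-a.$$
For $h\in L^2(Q)$, let $S_ah\in W$ solve $L_ay=h$, $y(0)=0$. An *adjoint state with source $k\in L^2(Q)$* is a weak solution $p\in C([0,T);L^2(D))$ of $L_a^*p=k$ with Dirichlet conditions. We write $|p|_{\mathcal U}$ for its norm in $L^2((0,T)\times\omega)$, which may be infinite.

Constants in the linear estimates depend only on $D,\omega,M,T$, locally uniformly in $T>0$. All linear results remain valid with $T$ replaced by any $s\in(0,T]$.

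We use three classical facts. First, since $d\le3$ (see [11]),
$$|S_ah|_{L^{10}(Q)}\le C|S_ah|_W\le C|h|_{L^2(Q)}.\tag{3.1}$$
Second, if $L_az=h$ in $Q_r=(t-r^2,t]\times B(\xi,r)$ with $r\le1$, then
$$|z(t,\xi)|\le C\big(r^{-(d+2)/10}|z|_{L^{10}(Q_r)}+r^2|h|_{L^\infty(Q_r)}\big).\tag{3.2}$$
Third, Dirichlet solutions of $L_a^*p=0$ on $(t_1,t_2)$ satisfy the observability inequality [7]
$$|p(t_1)|_{L^2(D)}\le C(t_2-t_1)\,|p|_{L^2((t_1,t_2)\times\omega)},\tag{3.3}$$
where $C(t_2-t_1)$ is a constant depending also on $t_2-t_1$.

Write $B_j=B(c_j,R_j)$. Let $\rho(\xi)=(R_j^2-|\xi-c_j|^2)/4$ in $B_j$, and $\rho=0$ outside the balls. Set
$$\psi\triangleq\frac{\rho(\xi)}{T-t},\qquad m\triangleq(1+\psi)e^{\psi}.$$
If $d=1$ and $B_j$ is centered at an end point, we reflect solutions and sources oddly, and potentials evenly, across that point. Thus in local arguments every ball may be treated as an interior one.

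We introduce the Hilbert spaces
$$\mathbb F\triangleq\{h\mid mh\in L^2(Q)\},\qquad \mathbb Y\triangleq\{y\in W\mid y(0)=y(T)=0,\ L_0y\in\mathbb F\},$$
with norms $|h|_{\mathbb F}=|mh|_{L^2(Q)}$ and $|y|_{\mathbb Y}=|L_0y|_{\mathbb F}$. Since $m=1$ on $(0,T)\times\omega$, the whole control space $\mathcal U$ is contained isometrically in $\mathbb F$.

For $1\le k\le5$, let $\mathcal M_k$ be the Banach space with norm
$$|b|_k\triangleq|b|_{L^{10/k}(Q)}+|\rho^{k/2}b|_{L^\infty(Q)}.$$
These spaces increase with $k$. Also $L^\infty(Q)\subset\mathcal M_1$ and $\mathcal U\subset\mathcal M_5$.

### 3.2. A Carleman estimate for both directions of time

In this subsection $B=B(0,R)$, and
$$\varrho(\xi)=\frac{R^2-|\xi|^2}4,\qquad\theta=\frac{\varrho}{\tau}\qquad(\xi\in\mathbb R^d,\ \tau>0).$$
Both functions are negative outside $\overline B$. We write $\|\cdot\|$ for the norm of $L^2((0,\tau_0)\times\mathbb R^d)$.

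**Lemma 3.1.** *For all sufficiently small $\tau_0$, depending on $R$, the following holds with $C=C(R)$. Let $\sigma=\pm1$ and $|a|\le2/\tau$. Let $z$ vanish for $|\xi|\ge2R$ and for $\tau$ near $\tau_0$. Suppose that $z_\tau$ and $\nabla^2z$ are square integrable away from $\tau=0$, and that $\|e^{-\sigma\theta}z\|<\infty$. Put*
$$F=\tau e^{-\sigma\theta}(\sigma z_\tau-\Delta z-az).$$
*Then*
$$\|\mathbf 1_B\,\varrho^{-1/4}e^{-\sigma\theta}z\|\le C\|F\|.\tag{3.4}$$
*If moreover $z=0$ where $\theta<-2$, then*
$$\Big\|\frac{e^{-\sigma\theta}z}{\tau(3+\theta)}\Big\|\le C\|F\|.\tag{3.5}$$

*Proof.* Multiply $z$ by a cutoff that rises from $0$ to $1$ on $(\eta,2\eta)$. The additional term in $F$ is bounded by $Ce^{-\sigma\theta}|z|\mathbf 1_{\{\tau<2\eta\}}$, which tends to zero in $L^2$. So we may assume that $z$ vanishes near $\tau=0$.

**Step 1.** Let $\Lambda=72/R^2$, and require $24\Lambda\tau_0\le1$ and $8\Lambda\tau_0^2\le R^2$. Put
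$$\kappa=\frac1\tau+\sigma\Lambda,\qquad w=e^{-\sigma\kappa\varrho}z=e^{-\Lambda\varrho}e^{-\sigma\theta}z.$$
Then $1/2\le\tau\kappa\le2$, and $e^{\pm\Lambda\varrho}$ is bounded on the support of $z$. Direct computation gives
$$e^{-\sigma\kappa\varrho}(\sigma z_\tau-\Delta z)=\sigma\mathcal Aw+\mathcal Bw,$$
where
$$\mathcal Aw=w_\tau+\kappa\Big(\xi\cdot\nabla w+\frac d2w\Big),\qquad\mathcal Bw=-\Delta w-Vw,$$
$$V=\frac{R^2}{4\tau^2}+\frac{n|\xi|^2}4,\qquad n=\kappa^2-\frac1{\tau^2}=\sigma\Lambda\Big(\kappa+\frac1\tau\Big).$$
For fixed $\tau$, with scalar products and norms in $L^2(\mathbb R^d)$,
$$2\langle w_\tau,\mathcal Bw\rangle=\frac{\mathrm d}{\mathrm d\tau}\langle\mathcal Bw,w\rangle+\langle V_\tau w,w\rangle,$$
$$2\Big\langle\xi\cdot\nabla w+\frac d2w,\mathcal Bw\Big\rangle=2|\nabla w|^2+\langle(\xi\cdot\nabla V)w,w\rangle.$$
Integration against $\tau^2\,\mathrm d\tau$ therefore yields
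$$2\iint\tau^2\mathcal Aw\,\mathcal Bw=\iint\tau^2\Big[2\Big(\kappa-\frac1\tau\Big)|\nabla w|^2+\Big(V_\tau+\kappa\,\xi\cdot\nabla V+\frac{2V}\tau\Big)w^2\Big].$$
Here $\kappa-1/\tau=\sigma\Lambda$, and
$$V_\tau+\kappa\,\xi\cdot\nabla V+\frac{2V}\tau=\Big(n_\tau+2\kappa n+\frac{2n}\tau\Big)\frac{|\xi|^2}4=\frac{\sigma\Lambda}2\,\kappa\Big(\kappa+\frac2\tau\Big)|\xi|^2.$$
Both coefficients have the sign of $\sigma$. Hence
$$\|\tau(\sigma\mathcal A+\mathcal B)w\|^2\ge\|\tau\mathcal Aw\|^2+\|\tau\mathcal Bw\|^2+2\Lambda\|\tau\nabla w\|^2.\tag{3.6}$$

**Step 2.** For $|\xi|\le2R$ we have $V\ge R^2/(4\tau^2)-3\Lambda R^2/\tau\ge R^2/(8\tau^2)$. The identity $\langle Vw,w\rangle=|\nabla w|^2-\langle\mathcal Bw,w\rangle$ and Young's inequality give
$$\frac{R^2}{16}\|w\|^2\le\|\tau\nabla w\|^2+\frac{4\tau_0^2}{R^2}\|\tau\mathcal Bw\|^2.$$
Multiply by $2\Lambda$ and use (3.6). Since $|\tau a|\le2$, we get
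$$\|\tau\mathcal Aw\|^2+9\|w\|^2\le\|\tau(\sigma\mathcal A+\mathcal B)w\|^2\le2\|e^{-\Lambda\varrho}F\|^2+8\|w\|^2.$$
Thus
$$\|\tau\mathcal Aw\|+\|w\|\le C\|F\|.\tag{3.7}$$

**Step 3.** Let $X=\partial_\tau+\kappa\,\xi\cdot\nabla$. Since $2w\mathcal Aw=\partial_\tau(w^2)+\operatorname{div}(\kappa\xi w^2)$, every locally Lipschitz $H$ satisfies
$$2\iint Hw\,\mathcal Aw=-\iint(XH)w^2.\tag{3.8}$$
Take $H=\tau\sqrt{\varrho_++\eta}$ and let $\eta\downarrow0$. This gives
$$\iint\mathbf 1_B\frac{\tau\kappa|\xi|^2}{4\sqrt\varrho}\,w^2\le C\big(\|\tau\mathcal Aw\|^2+\|w\|^2\big).$$
As $|\xi|^2=R^2-4\varrho$, (3.4) follows from (3.7).

For (3.5), take $H=(3+\max\{\theta,-2\})^{-1}$. We have
$$X\theta=-\frac\varrho{\tau^2}-\frac{\kappa|\xi|^2}{2\tau}\le-\frac{R^2}{4\tau^2}.$$
So (3.8) implies $\frac{R^2}4\|Hw/\tau\|^2\le2\|Hw/\tau\|\,\|\tau\mathcal Aw\|$, and (3.7) applies again. □

### 3.3. Growth of adjoint states and decay of trajectories

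In the next two proofs we treat one ball $B=B_j$ at a time and place its center at the origin. Let $B'$ be a slightly larger concentric ball, of radius less than $2R$, with $\overline{B'}\setminus\overline B\subset\omega$ (after reflection, if needed). Choose $\tau_0<\min\{T/2,1/M\}$ as in Lemma 3.1, and so small that $\theta\ge-3$ and $\tau\le\tau_0$ imply $\xi\in B'$. Let $\gamma(\tau)$ be a smooth cutoff equal to $1$ for $\tau\le\tau_0/2$ and to $0$ near $\tau_0$.

**Proposition 3.2.** *For every potential, every adjoint state $p$ with source $k$ satisfies*
$$|p/m|_{L^2(Q)}\le C\big(|p|_{\mathcal U}+|k|_{L^2(Q)}\big).$$

*Proof.* Subtracting the solution with source $k$ and zero final value, we may assume $k=0$. We may also assume $p\in C([0,T];L^2(D))$. Indeed, the general case then follows by applying the result on $(0,T-\eta)$ and using Fatou's lemma.

By (3.3), the $L^2$ norm of $p$ over $(0,T-\tau_0/2)\times D$ is at most $C|p|_{\mathcal U}$. It remains to estimate $p/m$ in $B$ for $T-t<\tau_0/2$.

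Put $\tilde p(\tau)=p(T-\tau)$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. We apply (3.5) with $\sigma=1$ to
$$z=\tau\,\zeta(\theta)\gamma(\tau)\tilde p,$$
using the coefficient $a+1/\tau$. Then
$$F=\tau^2e^{-\theta}(\partial_\tau-\Delta-a)\big(\zeta(\theta)\gamma\tilde p\big).$$
The first derivatives of $\zeta(\theta)$ are $O(\tau^{-1})$, and its Laplacian is $O(\tau^{-2})$. Hence, in $B'$,
$$|F|\le C\big(|\tilde p|+\tau\gamma|\nabla\tilde p|\big)\mathbf 1_{\{-2\le\theta\le-1\}}+C|\tilde p|\,\mathbf 1_{\{\tau\ge\tau_0/2\}}.$$

To bound the gradient term, take $\zeta_1\in C_c^\infty(-3,0)$ equal to $1$ on $[-2,-1]$, and put $\phi=\tau\zeta_1(\theta)\gamma$. This function is supported over $\omega$, vanishes at $\tau=0$, and has bounded first derivatives. Testing the equation with $\phi^2\tilde p$ gives $\|\phi\nabla\tilde p\|\le C|p|_{\mathcal U}$.

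Therefore $\|F\|\le C|p|_{\mathcal U}$. In $B$ and for $\tau<\tau_0/2$, the function on the left of (3.5) equals $e^{-\psi}p/(3+\psi)$. This proves the claim. □

**Proposition 3.3.** *Let $a$ be a potential, $h\in\mathbb F$ and $y=S_ah$. If $y(T)=0$, then $y\in\mathbb Y$ and $|y|_{\mathbb Y}\le C|h|_{\mathbb F}$. Moreover,*
$$|by|_{\mathbb F}\le C|b|_{5/2}\,|y|_{\mathbb Y}\qquad\text{for all }b\in\mathcal M_{5/2},\ y\in\mathbb Y.\tag{3.9}$$

*Proof.* Extend $y,a,h$ by zero for $t>T$. Since $y(T)=0$, the regularity of $y$ and the equation $L_ay=h$ are preserved. For $\eta>0$ put $y^\eta(\tau)=y(T+\eta-\tau)$, and define $a^\eta,h^\eta$ likewise. Take $\chi\in C_c^\infty(B')$ equal to $1$ near $\overline B$.

The function $z=\tau^{-1}\chi\gamma y^\eta$ vanishes for $\tau<\eta$. We apply (3.4) to it with $\sigma=-1$ and the coefficient $a^\eta+1/\tau$. Then
$$F=e^\theta(-\partial_\tau-\Delta-a^\eta)(\chi\gamma y^\eta).$$
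The main term $e^\theta\chi\gamma h^\eta$ has norm at most $C|h|_{\mathbb F}$, because $e^{\theta(\tau,\xi)}\le m(T+\eta-\tau,\xi)$ for $\tau>\eta$. The commutator terms are supported where $\theta\le0$ or $\tau\ge\tau_0/2$. Their norm is at most $C|y|_W\le C|h|_{\mathbb F}$. Letting $\eta\downarrow0$, we obtain
$$\int_{T-\tau_0/2}^T\int_B\frac{e^{2\psi}y^2}{(T-t)^2\rho^{1/2}}\,\mathrm d\xi\,\mathrm dt\le C|h|_{\mathbb F}^2.\tag{3.10}$$

Now let $b\in\mathcal M_{5/2}$. Where $\psi\le1$ or $T-t\ge\tau_0/2$, the weight $m$ is bounded, and we use $|by|_{L^2}\le C|b|_{L^4}|y|_{L^{10}}$. On the remaining set,
$$m|b|\le\frac{2\rho\,e^\psi}{T-t}\,\rho^{-5/4}|b|_{5/2}=\frac{2e^\psi}{(T-t)\rho^{1/4}}\,|b|_{5/2},$$
and we use (3.10). Altogether,
$$|by|_{\mathbb F}\le C|b|_{5/2}|h|_{\mathbb F}.$$
The choice $b=a$ bounds $L_0y=h+ay$ in $\mathbb F$. The choice $a=0$ gives (3.9). □

In particular, $L_a:\mathbb Y\to\mathbb F$ is bounded for every potential.

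**Proposition 3.4.** *Let $a$ be a potential, $k\in L^2(Q)$ and $w\in\mathcal U$.*

*(i) For every $h\in\mathbb F$ there is $v\in\mathcal U$ with $S_a(h+v)(T)=0$.*

*(ii) If $p$ is an adjoint state with source $k$ and $|p|_{\mathcal U}<\infty$, then*
$$\iint_Qp\,L_ay=\iint_Qky\qquad\text{for all }y\in\mathbb Y.\tag{3.11}$$

*(iii) The identity $\langle w,v\rangle_{\mathcal U}+\iint_Qk\,S_av=0$ holds for all $v\in\mathcal U$ with $S_av(T)=0$ if and only if there is an adjoint state $p$ with source $k$ such that $p=-w$ in $(0,T)\times\omega$. Such a $p$ is unique.*

*Proof.* (i) Consider the Dirichlet solutions $p\in C([0,T];L^2(D))$ of $L_a^*p=0$. By Proposition 3.2, $|\iint hp|\le C|h|_{\mathbb F}|p|_{\mathcal U}$. Hence there is $v\in\mathcal U$ with $\iint(h+v)p=0$ for all of them. This integral equals $\langle S_a(h+v)(T),p(T)\rangle$, and $p(T)$ is arbitrary.

(ii) The identity holds when $y$ vanishes near $T$. Both sides are continuous on $\mathbb Y$ by Proposition 3.2. So it suffices to show that such functions are dense in $\mathbb Y$.

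By a partition of unity in time, we need only approximate those $y\in\mathbb Y$ that vanish near $t=0$. Extend $y$ by zero beyond $T$. For small $\eta>0$, the shift $y(\cdot+\eta)$ belongs to $\mathbb Y$ and vanishes near $T$. Since $m$ is nondecreasing in $t$, these shifts are contractions of $\mathbb F$. They converge to the identity on $C_c(Q)$, and hence strongly on $\mathbb F$. As they commute with $L_0$, we get $y(\cdot+\eta)\to y$ in $\mathbb Y$.

(iii) The "if" part follows from (ii) and Proposition 3.3, and uniqueness follows from Proposition 3.2.

For the converse, consider the map $(y,v)\mapsto L_ay-v$ from $\mathbb Y\times\mathcal U$ to $\mathbb F$. It is onto, by (i) and Proposition 3.3. The functional $\iint ky+\langle w,v\rangle_{\mathcal U}$ vanishes on its kernel. Hence there is $p$ with $p/m\in L^2(Q)$ and
$$\iint_Qky+\langle w,v\rangle_{\mathcal U}=\iint_Qp\,(L_ay-v)\qquad\text{on }\mathbb Y\times\mathcal U.$$
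Taking $y=0$ gives $p=-w$ in $(0,T)\times\omega$. Now take $v=0$ and $y=\phi\,S_ah$, where $h\in L^2(Q)$ and $\phi(t)$ is smooth and vanishes near $T$. This shows that $\phi p$ is the solution of $L_a^*(\phi p)=\phi k-\phi_tp$ with zero final and boundary values. So $p$ is an adjoint state with source $k$. □

### 3.4. An inverse mapping theorem

For $u,\tilde u\in\mathcal U$ define the potential
$$a(u,\tilde u)\triangleq\int_0^1f'\big(x_u+s(x_{\tilde u}-x_u)\big)\,\mathrm ds.$$
Then
$$a(u,\tilde u)(x_{\tilde u}-x_u)=f(x_{\tilde u})-f(x_u),\qquad x_{\tilde u}-x_u=S_{a(u,\tilde u)}(\tilde u-u).\tag{3.12}$$

**Lemma 3.5.** *The operators $S_a:\mathcal M_5\to\mathcal M_1$ are bounded, uniformly over all potentials. The map $(u,\tilde u)\mapsto a(u,\tilde u)$ is of class $C^2$ from $\mathcal U\times\mathcal U$ to $\mathcal M_{5/2}$.*

*Proof.* Let $h\in\mathcal M_5$, and extend $h$ and $S_ah$ by zero for $t<0$. If $\rho(\xi)>0$, then $\rho\ge\rho(\xi)/2$ on $B(\xi,r)$, where $r=c\rho(\xi)$ and $c$ is a small constant. Since $(d+2)/10\le1/2$, (3.1) and (3.2) give
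$$|S_ah(t,\xi)|\le C\rho(\xi)^{-1/2}|h|_5.$$
Together with (3.1), this proves the first assertion.

Let $x^\circ$ be the state corresponding to $u=0$, and let $G$ be $f$ or $f'$. Then $G'$ and $G''$ are bounded, and $|G''(x+z)-G''(x)|\le C|z|^{1/2}$. By Hölder's inequality,
$$\big||z|^{1/2}z_1z_2\big|_{5/2}\le C|z|_1^{1/2}|z_1|_1|z_2|_1.$$
Taylor's formula now shows that $z\mapsto G(x^\circ+z)-G(x^\circ)$ is $C^2$ from $\mathcal M_1$ to $\mathcal M_{5/2}$, with a uniformly Hölder continuous second derivative.

By (3.12), $z=x_u-x^\circ$ belongs to $\mathcal M_1$. It is the unique solution there of
$$z=S_0\big(f(x^\circ+z)-f(x^\circ)+u\big).$$
The linearization in $z$ is $I-S_0a$, with $a=f'(x_u)$, and has the bounded inverse $I+S_aa$. By the implicit function theorem, $u\mapsto x_u-x^\circ$ is $C^2$ into $\mathcal M_1$. The case $G=f'$ now gives the second assertion. □

By (3.12), Proposition 3.3 and Lemma 3.5,
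$$\Phi(u)=\Phi(\tilde u)\quad\Longrightarrow\quad|x_{\tilde u}-x_u|_{\mathbb Y}+|x_{\tilde u}-x_u|_1\le C|\tilde u-u|_{\mathcal U}.\tag{3.13}$$

The next result takes the place of Theorem 3.12 of [6]. The two controls in it need not be close.

**Theorem 3.6.** *Let $\Phi(u_1)=\Phi(u_2)$. There is a $C^2$ map $\Theta=\Theta_{u_1,u_2}$ from a neighborhood of $u_1$ into $\mathcal C(u_2)^\perp$ such that*
$$\Theta(u_1)=0,\qquad\Phi\big(u_2+\Theta(u)\big)=\Phi(u).$$
*Moreover, $\eta\mapsto\Phi(u_2+\eta)$ is injective on a neighborhood of $0$ in $\mathcal C(u_2)^\perp$.*

*Proof.* Define $E:\mathcal U\times\mathcal C(u_2)^\perp\times\mathbb Y\to\mathbb F$ by
$$E(u,\eta,y)=L_0y-a(u,u_2+\eta)\,y-(u_2+\eta-u).$$
It is of class $C^2$, by Lemma 3.5 and (3.9). By (3.12) and (3.13),
$$E(u,\eta,y)=0\iff\Phi(u_2+\eta)=\Phi(u)\ \text{ and }\ y=x_{u_2+\eta}-x_u.\tag{3.14}$$
In particular $E(u_1,0,y_0)=0$, where $y_0=x_{u_2}-x_{u_1}\in\mathbb Y$.

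Put $a=a(u_1,u_2)$, $a_2=f'(x_{u_2})$ and $y_v=S_{a_2}v$. Since $|a_2-a|\le M|y_0|$, (3.9) gives
$$(a_2-a)\zeta\in\mathbb F\qquad\text{for every }\zeta\in\mathcal M_1.\tag{3.15}$$
Differentiating the first identity in (3.12) with respect to $\tilde u$, we find $(\partial_{\tilde u}a\cdot v)\,y_0=(a_2-a)y_v$. Hence the derivative of $E$ in $(\eta,y)$ at $(u_1,0,y_0)$ is
$$(v,z)\longmapsto L_az-(a_2-a)y_v-v=L_a(z-y_v).\tag{3.16}$$

This operator is injective. Indeed, if $L_a(z-y_v)=0$, then $z=y_v$. So $y_v(T)=0$, and $v\in\mathcal C(u_2)\cap\mathcal C(u_2)^\perp=\{0\}$.

To see that it is onto, let $h\in\mathbb F$. By Proposition 3.4(i), there is $v_1\in\mathcal U$ such that $\zeta=S_av_1\in\mathcal M_1$ satisfies $\zeta(T)=-S_ah(T)$. By (3.15),
$$L_{a_2}\zeta=v_1+(a-a_2)\zeta\in\mathbb F.$$
Proposition 3.4(i), now with the potential $a_2$, gives $v\in\mathcal U$ with $y_v(T)=\zeta(T)$. After projection we may take $v\in\mathcal C(u_2)^\perp$. The function $z=S_ah+y_v$ vanishes at $T$, and
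$$L_az=h+v+(a_2-a)y_v\in\mathbb F.$$
By Proposition 3.3, $z\in\mathbb Y$. Clearly (3.16) maps $(v,z)$ to $h$.

The implicit function theorem and (3.14) now provide $\Theta$.

For the last assertion take $u_1=u_2$, so that $y_0=0$. Suppose $\Phi(u_2+\eta)=\Phi(u_2+\tilde\eta)$ with $\eta,\tilde\eta$ small. Then
$$(u_2+\eta,\ \eta,\ 0)\quad\text{and}\quad(u_2+\eta,\ \tilde\eta,\ x_{u_2+\tilde\eta}-x_{u_2+\eta})$$
are zeros of $E$. By (3.13), both are close to $(u_2,0,0)$. Local uniqueness in the implicit function theorem gives $\eta=\tilde\eta$. □

## 4. Proofs of the main results

*Proof of Theorem 2.1.* Give $\mathcal R$ the quotient topology induced by $\Phi$. It is finer than the $L^2(D)$ topology, hence Hausdorff. By Theorem 3.6, $\Phi^{-1}(\Phi(O))$ is open whenever $O\subset\mathcal U$ is open. So $\Phi$ is an open map.

Fix $\bar u\in\mathcal U$. Let $V_0\subset\mathcal C(\bar u)^\perp$ be an open ball about $0$ on which $\Phi(\bar u+\cdot)$ is injective. Let $\Theta=\Theta_{\bar u,\bar u}$, restricted to an open neighborhood $O_0$ of $\bar u$ with $\Theta(O_0)\subset V_0$. Put
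$$V=\{\eta\in V_0\mid\bar u+\eta\in O_0\},\qquad O=\Theta^{-1}(V).$$
By injectivity, $\Theta(\bar u+\eta)=\eta$ for $\eta\in V$. Thus $\Phi(\bar u+\cdot)$ is a continuous bijection from $V$ onto the open set $\Phi(O)$. Its inverse $\varphi$ satisfies $\varphi\circ\Phi=\Theta$ on $O$, and is continuous because $\Phi$ is open. We take these maps $\varphi$ as charts.

We claim that $\varphi\circ\Phi$ is $C^2$ on all of $\Phi^{-1}(\Phi(O))$. Given $u_1$ in this set, choose $u_2\in O$ with $\Phi(u_2)=\Phi(u_1)$. For $u$ near $u_1$,
$$\varphi(\Phi(u))=\Theta\big(u_2+\Theta_{u_1,u_2}(u)\big),$$
which proves the claim. The inverse of any other chart has the form $\Phi(\tilde u+\cdot)$. Hence all transition maps are $C^2$, and so is $\Phi:\mathcal U\to\mathcal R$.

The map $\bar u+\varphi$ is a $C^2$ local section of $\Phi$ through $\bar u$. So $\Phi$ is a submersion. Also $\iota\circ\varphi^{-1}=\Phi(\bar u+\cdot)$ is $C^2$. Its derivative at $0$ is the restriction of $\Phi'(\bar u)$ to $\mathcal C(\bar u)^\perp$, which is a bijection onto $\operatorname{Ran}\Phi'(\bar u)$. Assertions (i) and (ii) follow.

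Finally, if two structures make $\Phi$ a $C^2$ submersion, local sections show that the identity of $\mathcal R$ is $C^2$ in both directions. □

*Proof of Theorem 2.2.* Put $\bar a=f'(\bar x)$.

**Step 1.** Let $\bar u$ be an extremal. By Proposition 3.2, $p$ is unique and $p/m\in L^2(Q)$. For $v\in\mathcal C(\bar u)$ we have $y_v\in\mathbb Y\cap\mathcal M_1$, and (3.9) gives $|my_v^2|_{L^2(Q)}\le C|v|_{\mathcal U}^2$. This proves (i).

For any admissible $\bar u$,
$$J'(\bar u)v=\langle\bar u,v\rangle_{\mathcal U}+\iint_Qg'(\bar x)y_v.$$
By Theorem 2.1(i) and Proposition 3.4(iii), the extremals are exactly the critical points of $J$ on the manifold $\Phi^{-1}(x_1)$. In particular, local minimizers are extremals.

**Step 2.** Let $\bar u$ be an extremal, let $u$ be admissible, and put $y=x_u-\bar x\in\mathbb Y$. Define
$$\hat f=\int_0^1(1-s)f''(\bar x+sy)\,\mathrm ds,\qquad\hat g=\int_0^1(1-s)g''(\bar x+sy)\,\mathrm ds.$$
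Then $L_{\bar a}y=u-\bar u+\hat fy^2$. By (3.11) and (2.2),
$$\iint_Qg'(\bar x)y=-\langle\bar u,u-\bar u\rangle_{\mathcal U}+\iint_Qp\hat fy^2.$$
We obtain the exact formula
$$J(u)-J(\bar u)=\frac12|u-\bar u|_{\mathcal U}^2+\iint_Q(\hat g+p\hat f)\,y^2.\tag{4.1}$$

**Step 3.** Let $u_n\ne\bar u$ be admissible, with $x_{u_n}\to\bar x$ in $L^2(Q)$. Put $\varepsilon_n=|u_n-\bar u|_{\mathcal U}$, and suppose that $v_n=(u_n-\bar u)/\varepsilon_n$ converges weakly to $v$. We do not assume $\varepsilon_n\to0$. We claim that $v\in\mathcal C(\bar u)$ and
$$\frac{J(u_n)-J(\bar u)}{\varepsilon_n^2}\longrightarrow\frac12\big(1-|v|_{\mathcal U}^2+\Omega(v)\big).\tag{4.2}$$

By (3.13), the functions $y_n=(x_{u_n}-\bar x)/\varepsilon_n=S_{a(\bar u,u_n)}v_n$ are bounded in $\mathbb Y\cap\mathcal M_1$. The potentials converge to $\bar a$ in measure. Hence $y_n\to y_v$ weakly in $W$ and strongly in $L^2(Q)$, and $y_v(T)=0$.

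The functions $m\hat f_ny_n^2$ are bounded in $L^2(Q)$ by (3.9), and converge in measure to $\frac12mf''(\bar x)y_v^2$. They therefore converge weakly in $L^2(Q)$, and we may test them with $p/m$. The term containing $\hat g_n$ is treated in the same way, with $1/m$ in place of $p/m$. Now (4.2) follows from (4.1).

**Step 4.** By Theorem 2.1(i), every unit vector $v\in\mathcal C(\bar u)$ is the limit of such a sequence $v_n$ with $u_n\to\bar u$. So (4.2) proves (ii), and also that (b) implies (a). Continuity of $u\mapsto x_u$ shows that (c) implies (b).

Suppose that (a) holds and (c) fails. Then there is a sequence as in Step 3 for which the limit in (4.2) is nonpositive. Since $|v|_{\mathcal U}\le1$ and $\Omega(v)\ge0$, this forces $|v|_{\mathcal U}=1$ and $\Omega(v)=0$, contrary to (a). □

*Proof of Theorem 2.3.* Put $\bar a=f'(\bar x)$ and $c=g''(\bar x)+pf''(\bar x)$. Since $g'(\bar x)\in L^\infty(0,T;L^2(D))$ and $d\le3$, parabolic smoothing shows that $p$ and $c$ are bounded on $(0,s)\times D$ for each $s<T$.

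Apply Proposition 3.4(iii) on $(0,s)$ with $w=v$ and $k=cy_v$. It shows that $(y,q)\mapsto-\mathbf 1_\omega q$ is a bijection from the solutions of (2.4) onto the kernel of $\Omega|_{\mathcal C_s}$.

**Step 1.** We show that the orthogonal projections $\Pi_s$ onto $\mathcal C_s$ are strongly continuous in $s\in[0,T]$. The spaces $\mathcal C_s$ increase with $s$, and $\mathcal C_s=\bigcap_{r>s}\mathcal C_r$ for $s<T$. It remains to prove that $\bigcup_{r<s}\mathcal C_r$ is dense in $\mathcal C_s$.

Let $v\in\mathcal C_s$ be orthogonal to this union. For each $r<s$, Proposition 3.4(iii) gives an adjoint state on $[0,r)$ with zero source that equals $-v$ on $(0,r)\times\omega$. By uniqueness, these define a single adjoint state $q$ on $[0,s)$. Formula (3.11) on $(0,s)$, with $y=y_v$, gives $0=\iint qv=-|v|_{\mathcal U}^2$.

**Step 2.** Let $0<r<s<T$. We show that an element $v\in\mathcal C_r$ of the kernel of $\Omega|_{\mathcal C_s}$ is zero.

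Let $Z=(y,q)$ be the corresponding solution of (2.4). On $(r,s)$ we have $y=0$ and $\mathbf 1_\omega q=0$. So $q=0$ there, by (3.3). Moreover,
$$|Z_t-\mathbf AZ|\le C|Z|\quad\text{in }L^2(D)^2,$$
where $\mathbf A=\operatorname{diag}(\Delta,-\Delta)$ is self-adjoint.

If $\tilde Z$ has compact support in time and $w=e^{\lambda t^2}\tilde Z$, then
$$\int e^{2\lambda t^2}|\tilde Z_t-\mathbf A\tilde Z|^2\,\mathrm dt\ge-2\int\langle w_t,(\mathbf A+2\lambda t)w\rangle\,\mathrm dt=2\lambda\int|w|^2\,\mathrm dt.$$
Take $\tilde Z=\phi Z$, where $\phi(t)$ vanishes near $0$ and equals $1$ for $t\ge\varepsilon$. For large $\lambda$ we get
$$\lambda\int_\varepsilon^se^{2\lambda t^2}|Z|^2\,\mathrm dt\le C_\varepsilon e^{2\lambda\varepsilon^2}.$$
Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives $Z=0$. Hence $v=0$.

**Step 3.** Write $\Omega(v)=|v|_{\mathcal U}^2+\langle\mathcal Kv,v\rangle_{\mathcal U}$, with $\mathcal K$ self-adjoint on $\mathcal C(\bar u)$. The argument for (4.2) shows that the last term is weakly sequentially continuous. So $\mathcal K$ is compact, and by Step 1 the operators $\Pi_s\mathcal K\Pi_s$ are norm continuous in $s$.

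List their negative eigenvalues as $\mu_1(s)\le\mu_2(s)\le\cdots$, completed by zeros if necessary. By the min-max principle, each $\mu_k$ is continuous and nonincreasing, with $\mu_k(0)=0$. Also,
$$\nu(s)=\#\{k\mid\mu_k(s)=-1\},\qquad\operatorname{ind}\Omega=\#\{k\mid\mu_k(T)<-1\}<\infty.$$

Suppose that some $\mu_k$ takes the value $-1$ twice. By monotonicity, $\mu_k(r)=\mu_k(s)=-1$ for some $0<r<s<T$. In the span of the first $k$ eigenvectors at $r$, choose $v\ne0$ orthogonal to the first $k-1$ eigenvectors at $s$. Then $v\in\mathcal C_r$ and $\Omega(v)\le0$. The spectral decomposition at $s$ shows that $v$ lies in the kernel of $\Omega|_{\mathcal C_s}$. This contradicts Step 2.

Thus each $\mu_k$ with $\mu_k(T)<-1$ equals $-1$ at exactly one point of $(0,T)$, and no other $\mu_k$ takes this value there. The index formula follows. The last two assertions follow from it and Theorem 2.2. □

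*Proof of Corollary 2.4.* (i) Let $\Pi$ be the orthogonal projection onto $\mathcal C(\bar u)$. By Theorem 2.1,
$$u\longmapsto(v,x)=\big(\Pi(u-\bar u),\Phi(u)\big)\in\mathcal C(\bar u)\times\mathcal R$$
is a $C^2$ diffeomorphism near $\bar u$. Let $\tilde J(v,x)$ be the cost in these coordinates. It is $C^2$, and the extremals are the solutions of $\partial_v\tilde J=0$.

By (4.2), $\partial_v^2\tilde J(0,x_1)=\Omega$. This form is coercive, since it is positive and $\mathcal K$ is compact. The implicit function theorem gives a unique local solution $v(x)$, of class $C^1$, and the Hessian remains coercive along it. The derivative of $x\mapsto\tilde J(v(x),x)$ is $\partial_x\tilde J(v(x),x)$, which is $C^1$.

(ii) For $g=0$, Proposition 3.2 gives $|p/m|_{L^2(Q)}\le C|\bar u|_{\mathcal U}$. By (4.1), (3.9) and (3.13), every admissible $u$ satisfies
$$J(u)-J(\bar u)\ge\Big(\frac12-C|\bar u|_{\mathcal U}\Big)|u-\bar u|_{\mathcal U}^2.\qquad\square$$

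## 5. Two examples

In both examples $x_0=0$ and $f=b(t,\xi)(1-\cos x)$. Then
$$\Phi'(0)v=y_v(T),\qquad\Phi''(0)(v,\tilde v)=S_0(b\,y_vy_{\tilde v})(T),\qquad y_v=S_0v.\tag{5.1}$$

### 5.1. A system with no linear target space

Let $d=1$, assume (H2), and let $b=\mathbf 1_I(\xi)$ for an open interval $I$ compactly contained in $D\setminus\overline\omega$. Every element of $\operatorname{Ran}\Phi'(0)$ is smooth near $\overline I$.

Take a nonzero $v\ge0$ in $C_c^\infty((0,T)\times\omega)$, and put $z=S_0(by_v^2)$. The function $z_t=S_0(2by_v\partial_ty_v)$ is continuous, and $y_v(T)>0$ in $D$. Hence
$$z_{\xi\xi}(T)=z_t(T)-b\,y_v(T)^2$$
jumps at the ends of $I$. Thus $\Phi''(0)(v,v)\notin\operatorname{Ran}\Phi'(0)$.

It follows that there is no Banach space $X$, continuously embedded in $L^2(D)$, for which $\Phi$ is $C^2$ into $X$ near $0$ and $\Phi'(0)$ is onto $X$. Theorem 2.1 nevertheless applies to this system.

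### 5.2. An uncontrolled set that is not a ball

We now prove Theorem 2.5. Place the center of $K$ at the origin. Let $h_K$ be its support function and put $r=\min_{|\alpha|=1}h_K(\alpha)$. Since $K$ is symmetric and is not a ball, there are unit vectors $\mathbf n,\mathbf e$ and a number $L>1$ such that
$$\overline{B(0,r)}\subset K\subset\{|\xi\cdot\mathbf n|\le r\},\qquad\pm Lr\,\mathbf e\in K.$$
We shall construct adjoint states whose growth exceeds the decay of a trajectory adapted to this slab. For $\zeta\in\mathbb C^d$ write $\zeta=\alpha+i\beta$ and $\zeta^2=\sum_j\zeta_j^2$.

**Lemma 5.1.** *There are $\delta\in(0,1)$ and a Lipschitz plurisubharmonic function $\varphi$ on $\mathbb C^d$, positively homogeneous of degree one, such that $\varphi(i\mathbf e)>r$ and*
$$\varphi(\alpha+i\beta)\le h_K(\alpha)-\delta|\alpha|\qquad\text{whenever }|\beta|\le(1+\delta)|\alpha|.\tag{5.2}$$

*Proof.* Choose coordinates with $\mathbf e=(1,0,\dots,0)$ and write $\zeta=(\zeta_1,\zeta')$. The convex function $H=\max\{|\beta|,L|\alpha_1|\}$ satisfies $rH\le h_K(\alpha)$ when $|\beta|\le|\alpha|$.

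Choose $s\in(1/L,1)$ and $\gamma>0$ with $s^2+\gamma^2<1$. The open cone
$$\Gamma=\{|\alpha_1|<s\beta_1,\ |\zeta'|<\gamma\beta_1\}$$
does not meet $\{|\beta|\le|\alpha|\}$. With $w=-i\zeta_1$, the function
$$G=\operatorname{Re}\Big(w-\frac{3\,\zeta'^{\,2}}{\gamma^2w}\Big)$$
is pluriharmonic near $\overline\Gamma\setminus\{0\}$ and homogeneous of degree one.

On the compact set $\partial\Gamma\cap\{\beta_1=1\}$ we have $H\ge1$. At a point of equality, $\beta'=0$ and $|\alpha_1|\le1/L<s$. Hence $\zeta'^{\,2}=\gamma^2$ there, and $G=1-3/(1+\alpha_1^2)<0$. By compactness and homogeneity, for small $\varepsilon>0$,
$$\beta_1+\varepsilon G<H\qquad\text{on }\partial\Gamma\setminus\{0\}.$$

Define $\varphi_0=\max\{H,\beta_1+\varepsilon G\}$ in $\Gamma$ and $\varphi_0=H$ elsewhere. This function is Lipschitz, homogeneous, and plurisubharmonic away from $0$. The submean inequality also holds at $0$, since $\varphi_0\ge0=\varphi_0(0)$. Moreover $\varphi_0(i\mathbf e)=1+\varepsilon$.

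Take $\varphi=(1-\varepsilon')r\varphi_0$, with $\varepsilon'>0$ so small that $\varphi(i\mathbf e)>r$. For $|\beta|\le|\alpha|$ we have $\varphi\le h_K(\alpha)-\varepsilon'r|\alpha|$. Lipschitz continuity gives (5.2) for small $\delta$. □

We use Hörmander's extension theorem ([9], Thm. 15.1.3), in the case of extension from a point and combined with the mean value inequality. It gives the following. *If $\varphi$ is plurisubharmonic and Lipschitz on $\mathbb C^d$ and $\zeta_0\in\mathbb C^d$, then there is an entire function $F$ with*
$$F(\zeta_0)=e^{\varphi(\zeta_0)},\qquad|F(\zeta)|\le C(1+|\zeta-\zeta_0|)^{3d}e^{\varphi(\zeta)},\tag{5.3}$$
*where $C$ depends only on $d$ and the Lipschitz constant.*

*Proof of Theorem 2.5.* Let $\varphi$ be given by Lemma 5.1. Put $r_2=\varphi(i\mathbf e)$ and fix $r_1\in(r,r_2)$. Take $\chi\in C_c^\infty(D\cap\{|\xi\cdot\mathbf n|<r_1\})$ equal to $1$ near $K$. We write $\tau=T-t$ and extend linear statements to complex valued functions.

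Suppose that a manifold structure as in the statement exists for every $b\in C^\infty(\overline Q)$.

**Step 1.** In a chart, write $\Phi=\iota\circ\tilde\Phi$. If $\Phi'(0)v=0$, then $\tilde\Phi'(0)v=0$, because $\iota'$ is injective. By the chain rule and the surjectivity of $\tilde\Phi'(0)$,
$$\Phi''(0)(v,\tilde v)=\iota'\,\tilde\Phi''(0)(v,\tilde v)\in\operatorname{Ran}\Phi'(0)\qquad\text{for all }\tilde v\in\mathcal U.\tag{5.4}$$

The function
$$Y=\tau^{-1/2}\exp\frac{(\xi\cdot\mathbf n+ir_1)^2}{4\tau}$$
solves $Y_t=\Delta Y$. The product $\chi Y$ vanishes to infinite order at $t=T$, and $L_0(\chi Y)$ is supported over $\omega$. By null controllability, some controlled trajectory has the same initial value as $\chi Y$ and vanishes for $t\ge T/2$. Subtracting it, we obtain $v\in\ker\Phi'(0)$ with $y_v=\chi Y$ for $t\ge T/2$.

Take a nonzero $\tilde v\ge0$ in $C_c^\infty((0,T/2)\times\omega)$. Then $y_{\tilde v}$ is smooth and positive on $[T/2,T]\times D$.

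Let $\mathcal D$ be the Fréchet space of smooth functions on $\overline Q$ supported in $[T/2,T]\times\operatorname{supp}\chi$. For real $\phi\in\mathcal D$, apply (5.1) and (5.4) with $b=\phi/y_{\tilde v}$. By linearity, for every $\phi\in\mathcal D$ there is a control $w$ with $S_0(\phi\chi Y)(T)=S_0w(T)$. Consequently,
$$\Big|\iint_Q\phi\chi Yp\Big|\le|w|_{\mathcal U}|p|_{\mathcal U}$$
for all Dirichlet solutions $p\in C([0,T];L^2(D))$ of $L_0^*p=0$. By the Banach–Steinhaus theorem, there are $C$ and $N$ such that
$$\Big|\iint_Q\phi\chi Yp\Big|\le C|\phi|_{C^N}|p|_{\mathcal U}\tag{5.5}$$
for all these $p$ and all $\phi\in\mathcal D$.

**Step 2.** For $\lambda\ge1$, take $F$ as in (5.3) with $\zeta_0=i\lambda\mathbf e$. Define
$$P(\tau,\xi)=(2\pi i)^{-d}\int_{i\mathbb R^d}F(\zeta)\,e^{(\tau+\lambda^{-2})\zeta^2-\zeta\cdot\xi}\,\mathrm d\zeta,\qquad0\le\tau\le T.$$
Then $P_\tau=\Delta P$, and Fourier inversion gives
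$$\int_{\mathbb R^d}P(\tau,\xi)\,e^{i\lambda\mathbf e\cdot\xi}\,\mathrm d\xi=e^{\lambda r_2-\lambda^2\tau-1}.\tag{5.6}$$

For $\xi\notin K$, choose a unit vector $\mathbf v$ with $\mathbf v\cdot\xi-h_K(\mathbf v)=\operatorname{dist}(\xi,K)$. Deform the contour to
$$\zeta=\frac{\sqrt{1+|\beta|^2}}{1+\delta}\,\mathbf v+i\beta,\qquad\beta\in\mathbb R^d.$$
This is justified because $F$ has exponential type and $\operatorname{Re}\zeta^2\le1-c|\beta|^2$, with $c>0$, along the linear homotopy. The new contour has bounded Jacobian, and (5.2) applies on it. We obtain
$$|P|+|\nabla P|\le C\lambda^{3d}e^{-\operatorname{dist}(\xi,K)/2}\qquad\text{for }\xi\notin K.\tag{5.7}$$

Let $P_1$ solve $(\partial_\tau-\Delta)P_1=(\partial_\tau-\Delta)(\chi P)$ in $D$, with zero initial and boundary values. The source is supported outside $K$. So $|P_1|\le C\lambda^{3d}$, by (5.7) and the maximum principle.

The function $p(t)=(\chi P-P_1)(T-t)$ is allowed in (5.5). By (5.6) and (5.7),
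$$|p|_{\mathcal U}\le C\lambda^{3d},\qquad\int_D\chi^2e^{i\lambda\mathbf e\cdot\xi}\,p\,\mathrm d\xi=e^{\lambda r_2-\lambda^2\tau-1}+O(\lambda^{3d}).\tag{5.8}$$

**Step 3.** Put $\tau_\lambda=r_1/(2\lambda)$, and let $\eta\in C_c^\infty(-1,1)$ have integral $1$. For large $\lambda$, the function
$$\phi=\lambda^2\eta\big(\lambda^2(\tau-\tau_\lambda)\big)\,\chi\,e^{i\lambda\mathbf e\cdot\xi+\lambda^2\tau}\,Y^{-1}$$
belongs to $\mathcal D$. On its support, both $\lambda^2\tau$ and $r_1^2/(4\tau)$ equal $\lambda r_1/2+O(1)$. Hence $|\phi|_{C^N}\le C\lambda^{N_1}e^{\lambda r_1}$ for some $N_1$ independent of $\lambda$.

Inserting $\phi$ and $p$ in (5.5) and using (5.8), we get
$$e^{\lambda r_2-1}\le C\lambda^{3d}e^{\lambda r_1/2}+C\lambda^{N_1+3d}e^{\lambda r_1}.$$
Since $r_2>r_1$, this is false for large $\lambda$. □
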